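# THE STIFFEST ISOTROPIC POLYCRYSTAL MADE OF A MATERIAL OF CUBIC SYMMETRY: OPTIMALITY OF THE VOIGT BOUND

Claude

*Autonomous unpublished manuscript*

We consider spatial polycrystals made of one linearly elastic cubic crystal with positive moduli, the orientation field being the only design variable. For every such crystal, the Voigt upper bound on the shear modulus of isotropic polycrystals is proved to be optimal: the Voigt tensor is the limit of effective tensors of explicit laminates. Unless the crystal is isotropic, no laminate of finite rank reaches this tensor, and the Reuss lower bound is not optimal. We replace the latter by an explicit bound valid for all microstructures. The new bound is sharp to second order in the anisotropy when the Poisson ratio of the Voigt tensor is at least 1/3. In minimum compliance design with the trace cost and finitely many loads, it follows that nearly singular cubic materials give the same infimum as all positive definite ones.

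*Keywords:* cubic symmetry, polycrystals, optimal bounds, laminates, free material design.

## 1. Introduction

Czubacki and Lewiński [2015] found the stiffest structure made of a cubic material when both the moduli and the cubic axes are designed at every point. For one load, the optimal material has a vanishing shear modulus and axes determined by the stress. They proposed the problem with several loads as a way of removing this singularity. Later work treats convex classes of materials [Bołbotowski and Lewiński 2022] and several loads for isotropic or unrestricted materials [Lewiński 2021].

With several loads, no orientation need suit all of them, and the axes may oscillate on a fine scale. The designed material is then a polycrystal. One must therefore know how much stiffness is lost when a cubic crystal is made to resist all loads equally by the choice of its axes alone.

Following Walpole [1984], we write the Hooke tensor of a crystal with axes $e_1,e_2,e_3$ as

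$$C=C(a,b,c)=aJ+bL+cM,\qquad a,b,c>0, \tag{1-1}$$

$$J=\tfrac13 I\otimes I,\qquad S=\sum_{i=1}^3e_i^{\otimes4},\qquad L=\mathbb I-S,\qquad M=S-J,$$

where $I$ and $\mathbb I$ are the unit tensors of orders two and four. The projections $J,L,M$ have ranks $1,3,2$, and $K=L+M$ projects onto deviators. An isotropic polycrystal has the Hooke tensor $aJ+2\mu K$. Hill [1952] proved that $\mu$ lies between the Reuss and Voigt values:

$$\mu_R\le\mu\le\mu_V,\qquad 2\mu_R=\frac{5bc}{2b+3c},\qquad 2\mu_V=\frac{3b+2c}{5}. \tag{1-2}$$

Our problem is the following.

> *Among all isotropic polycrystals made of the crystal (1-1), find the largest shear modulus, and decide whether the bounds (1-2) can be improved.*

The narrower bounds of Hashin and Shtrikman [1962] need additional statistical assumptions on the grains. For arbitrary microstructures, Avellaneda and Milton [1989] showed that Hill's bounds on the *bulk* modulus are optimal; for cubic crystals those two bounds coincide. Optimal shear bounds are known in the plane for orthotropic crystals [Avellaneda et al. 1996], with extensions in [Milton 2020]. The spatial shear problem is one of the open problems of Milton [2021]. Bogdan [2026, Problem 13] shows that the shear moduli at a given bulk modulus fill an interval, but leaves its ends undetermined.

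For every cubic crystal we prove that the upper end is exactly $\mu_V$. As usual in the theory of composites, limits of effective tensors are admitted. For $b\ne c$ we prove that the lower end exceeds $\mu_R$, and we estimate it from both sides.

Reaching $\mu_V$ requires the strain to become uniform under all loads at once, which is a strongly overdetermined condition. Our starting point is a device used by Schulgasser [1977] in conductivity: two copies of a crystal, rotated about a common axis, are layered normally to that axis. For a cubic crystal this loses no stiffness. However, it destroys the cubic symmetry needed to repeat the step about another axis. The new observation is that three such steps with a small angle restore cubic symmetry to leading order and reduce the anisotropy. The cycle can be repeated until the anisotropy disappears, while the accumulated loss tends to zero.

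Laminates of infinite rank were used for conducting polycrystals in [Nesi and Milton 1991; Albin et al. 2024]. The passage through many small steps is in the spirit of the differential scheme [Norris 1985].

Throughout, Hooke tensors are symmetric operators on the six-dimensional space of symmetric matrices, with the norm $\|X\|=(\operatorname{tr}X^2)^{1/2}$. The tensor $X$ rotated by $R\in SO(3)$ is denoted by $R\star X$. A fourth-order tensor is *harmonic* if it is totally symmetric and its contraction over two indices vanishes. Brackets $\langle\cdot\rangle$ denote the mean over a period cell.

## 2. The problem of optimal orientation

Let $X$ be a positive definite Hooke tensor and $R(x)$ a measurable periodic field of rotations. The effective tensor of this polycrystal is defined by

$$\varepsilon\cdot X^{\rm eff}\varepsilon=\min_{\tilde\varepsilon}\big\langle(\varepsilon+\tilde\varepsilon)\cdot(R\star X)(\varepsilon+\tilde\varepsilon)\big\rangle, \tag{2-1}$$

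where $\tilde\varepsilon$ runs over the strains of periodic $H^1$ displacements. Let $G(X)$ be the closure of the set of all these tensors. We use two standard facts [Allaire 2002; Milton 2002].

**(G1)** The set $G(X)$ is compact and is stable under rotation and lamination. If $X'\in G(X)$, then $G(X')\subset G(X)$.

**(G2)** An effective tensor lies between the harmonic and arithmetic means of the local tensors. In particular, every $X'\in G(X)$ satisfies $\operatorname{tr}X'\le\operatorname{tr}X$ and $\operatorname{tr}X'^{-1}\le\operatorname{tr}X^{-1}$, and its eigenvalues lie between the extreme eigenvalues of $X$.

The uniform strain $I$ produces the stress $aI$ in every grain of the crystal (1-1). Hence $XI=aI$ for all $X\in G(C)$. Put

$$v=\frac{3b+2c}{5},\qquad \gamma=c-b,\qquad C_V=aJ+vK,\qquad H=M-\tfrac25K.$$

Then

$$C=C_V+\gamma H,\qquad \|H\|^2=\tfrac65. \tag{2-2}$$

The tensor $H$ is harmonic, since

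$$H_{ijkl}=S_{ijkl}-\tfrac15(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}).$$

A laminate of rank zero is a rotated crystal. A laminate of rank at most $n+1$ is obtained by layering two laminates of rank at most $n$.

**Theorem 1.** *Let $a,b,c>0$.*

(i) *The Voigt tensor $C_V$ belongs to $G(C)$. More precisely, for all large $N$ there is a laminate of rank at most $3N$ whose effective tensor satisfies*

$$\|C_N-C_V\|\le B\,\frac{(\log N)^2}{N},$$

*with $B$ depending only on $a,b,c$. The distribution of its grain orientations converges weakly to the uniform distribution on $SO(3)$.*

(ii) *The cubic tensor $C_V+t\gamma H$ belongs to $G(C)$ for every $t\in[0,1]$.*

(iii) *If $b\ne c$, no laminate of finite rank has the effective tensor $C_V$.*

To describe the other end of the range, put $m=\min(b,c)$. Let $r=3$ if $b>c$ and $r=2$ if $c>b$. Define

$$\rho=\frac{2m}{a+2m},\qquad g=\max\Big\{\frac{16+18\rho}{35},\ \frac{7+6\rho}{14},\ \frac{8+3\rho}{14}\Big\}. \tag{2-3}$$

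**Theorem 2.** *Let $a,b,c>0$ and $b\ne c$. The shear moduli of the isotropic members of $G(C)$ form an interval $[\mu_{\min},\mu_V]$, where*

$$2\mu_R<m+\frac{r^2}{5r/|\gamma|+6g/m}\le2\mu_{\min}\le v-\frac{2\gamma^2}{5(b+2c)}. \tag{2-4}$$

*If $a$ and $v$ are fixed, $a\ge4v$ and $\gamma\to0$, then the lower bound on $2\mu_{\min}$ is exact up to $o(\gamma^2)$, and*

$$\mu_V-\mu_{\min}=\frac{3(4a+11v)}{175\,v\,(a+2v)}\,\gamma^2+o(\gamma^2). \tag{2-5}$$

The condition $a\ge4v$ says that the Poisson ratio of $C_V$ is at least $1/3$.

Both proofs use the lamination formula. For a unit vector $\xi$, let $P_\xi$ be the orthogonal projection onto the matrices $\xi\otimes w+w\otimes\xi$, $w\in\mathbb R^3$. Put

$$\Gamma_X(\xi)=P_\xi(P_\xi XP_\xi)^{-1}P_\xi,$$

the inverse being taken on the range of $P_\xi$.

Layer $X_1$ and $X_2$ with normal $\xi$, in proportions $\theta$ and $1-\theta$, where $0<\theta<1$. The two strains have the form $\varepsilon+(1-\theta)\eta$ and $\varepsilon-\theta\eta$, with $\eta$ in the range of $P_\xi$. Minimizing the mean energy over $\eta$ gives

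$$X^{\rm eff}=\theta X_1+(1-\theta)X_2-\theta(1-\theta)\,D\,\Gamma_{\tilde X}(\xi)\,D, \tag{2-6}$$

where $D=X_1-X_2$ and $\tilde X=(1-\theta)X_1+\theta X_2$. We call the subtracted term the *loss*. It is positive semidefinite, and it vanishes if and only if $P_\xi D=0$.

## 3. Construction of the stiffest polycrystal

This section proves parts (i) and (ii) of Theorem 1. For a cyclic permutation $(i,j,k)$ of $(1,2,3)$, introduce the unit deviators

$$p_i=\frac{e_j\otimes e_j-e_k\otimes e_k}{\sqrt2},\qquad q_i=\frac{e_j\otimes e_k+e_k\otimes e_j}{\sqrt2},\qquad z_i=\frac{3e_i\otimes e_i-I}{\sqrt6}.$$

For each $i$ we have $M=z_i\otimes z_i+p_i\otimes p_i$. Moreover, $\sum_i q_i\otimes q_i=L$ and $\sum_i p_i\otimes p_i=\frac32M$. Therefore the tensors $W_i=q_i\otimes q_i-p_i\otimes p_i$ satisfy

$$W_1+W_2+W_3=L-\tfrac32M=-\tfrac52H. \tag{3-1}$$

Let $R_i$ be the rotation through an angle $\delta$ about $e_i$, and set

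$$A_iX=\tfrac12(R_i\star X+R_i^{-1}\star X),\qquad \Delta_iX=\tfrac12(R_i\star X-R_i^{-1}\star X).$$

**Lemma 3.** *If $X=C_V+sH$ with $s\in\mathbb R$, then*

$$P_{e_i}\Delta_iX=0,\qquad A_iX=X+s\sin^2(2\delta)\,W_i.$$

*Proof.* The rotation $R_i^{\pm1}$ fixes $z_i$ and carries $p_i$ to $\cos(2\delta)p_i\pm\sin(2\delta)q_i$. Since $X-sM$ is isotropic,

$$R_i^{\pm1}\star X=X+s\sin^2(2\delta)\,W_i\pm s\sin(2\delta)\cos(2\delta)\,(p_i\otimes q_i+q_i\otimes p_i). \tag{3-2}$$

Both $p_i$ and $q_i$ annihilate $e_i$, so $P_{e_i}p_i=P_{e_i}q_i=0$. ∎

Let $\Phi_i(X)$ be the laminate of $R_i\star X$ and $R_i^{-1}\star X$ in equal proportions, with normal $e_i$. By (2-6),

$$\Phi_i(X)=A_iX-\ell_i(X),\qquad \ell_i(X)=(\Delta_iX)\,\Gamma_{A_iX}(e_i)\,(\Delta_iX). \tag{3-3}$$

The polycrystals are defined by the recursion

$$C_0=C,\qquad C_{k+1}=\Phi_3\big(\Phi_2(\Phi_1(C_k))\big). \tag{3-4}$$

Thus $C_k\in G(C)$ is a laminate of rank at most $3k$. We compare it with the cubic tensor

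$$\hat C_k=C_V+\lambda^k\gamma H,\qquad \lambda=1-\tfrac52\sin^2(2\delta).$$

Take $\delta>0$ so small that $0<\lambda<1$. Below, all constants depend only on $a,b,c$. In particular, they are independent of $k$ and $\delta$.

**Lemma 4.** *There is a constant $B_0$ such that*

$$\|C_N-\hat C_N\|\le 2B_0N\delta^4\qquad\text{whenever}\qquad 2B_0N\delta^3\le1.$$

*Proof.* Rotations act by isometries depending smoothly on $\delta$. The operator $A_i$ is even in $\delta$ and $\Delta_i$ is odd. Hence

$$\|A_iX\|\le\|X\|,\qquad \|A_iX-X\|\le B\delta^2\|X\|,\qquad \|\Delta_iX\|\le B\delta\|X\|. \tag{3-5}$$

Expand the product $A_3A_2A_1$ in the operators $A_i-1$. Lemma 3 and (3-1) give

$$A_3A_2A_1\hat C_k=\hat C_k+\sum_{i=1}^3(A_i-1)\hat C_k+O(\delta^4)=\hat C_{k+1}+O(\delta^4). \tag{3-6}$$

Next we estimate the loss. For $X\in G(C)$, the operator $\Gamma_{A_iX}(e_i)$ is uniformly bounded by (G2). Lemma 3 shows that $P_{e_i}\Delta_iX=P_{e_i}\Delta_i(X-\hat C_k)$. Consequently

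$$\|\ell_i(X)\|\le B\|P_{e_i}\Delta_iX\|^2\le B'\delta^2\|X-\hat C_k\|^2. \tag{3-7}$$

In particular, $\Phi_i(X)=X+O(\delta^2)$ uniformly on $G(C)$.

Put $E_k=\|C_k-\hat C_k\|$, $X'=\Phi_1(C_k)$ and $X''=\Phi_2(X')$. Each of $C_k$, $X'$ and $X''$ lies within $E_k+O(\delta^2)$ of $\hat C_k$. By (3-3),

$$C_{k+1}=A_3A_2A_1C_k-A_3A_2\ell_1(C_k)-A_3\ell_2(X')-\ell_3(X'').$$

The operators $A_i$ do not increase the norm. Therefore (3-6) and (3-7) yield

$$E_{k+1}\le E_k+B_0\delta^4+B_0\delta^2E_k^2,\qquad E_0=0.$$

If $E_k\le\delta$, then $E_{k+1}\le E_k+2B_0\delta^4$. Under the assumption $2B_0N\delta^3\le1$, induction gives $E_k\le2B_0k\delta^4\le\delta$ for all $k\le N$. ∎

*Proof of Theorem 1(i).* Choose $\delta^2=(\log N)/N$. Then $N\delta^3\to0$, so Lemma 4 applies for large $N$. Also $\sin^2(2\delta)\ge\delta^2$, whence $\lambda^N\le N^{-5/2}$. Thus

$$\|C_N-C_V\|\le2B_0\frac{(\log N)^2}{N}+|\gamma|\,\|H\|\,N^{-5/2}.$$

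Since $G(C)$ is closed, it contains $C_V$.

The orientation of a grain, sampled by volume, is a product of $N$ factors $R_3^{\pm1}R_2^{\pm1}R_1^{\pm1}$ with independent, equally likely signs. Let $\pi$ be the irreducible unitary representation of $SO(3)$ of dimension $2l+1$, with $l\ge1$. The squares of its three infinitesimal generators sum to $-l(l+1)$ times the identity. The mean of $\pi$ over one factor is therefore

$$\big(1-\tfrac12l(l+1)\delta^2\big)\,\mathrm{Id}+O_l(\delta^4).$$

Its $N$th power tends to zero, because $\delta\to0$ and $N\delta^2\to\infty$. By the Peter–Weyl theorem, the orientation distribution converges weakly to the uniform one. ∎

*Proof of Theorem 1(ii).* The case $t=1$ is trivial, and $t=0$ is part (i). For $0<t<1$, choose $\delta^2=\log(1/t)/(10N)$. Then $\lambda^N\to t$, while $N\delta^3\to0$ and $N\delta^4\to0$. Lemma 4 gives $C_N\to C_V+t\gamma H$. ∎

**Remark.** In the limit, the cubic frame performs a Brownian motion on the rotation group as one passes through the length scales of the laminate. Its three independent increments are rotations about the three cubic axes, and Lemma 3 realizes each of them without loss.

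## 4. The question of attainability at finite rank

We prove Theorem 1(iii). Suppose that $\gamma\ne0$ and that a laminate of finite rank has the effective tensor $C_V$. Since $\operatorname{tr}C_V=\operatorname{tr}C$, every lamination in it has zero loss. Each intermediate tensor is then an arithmetic mean of rotated copies of $C$. It has the form

$$(a-c)J+b\,\mathbb I+\gamma T,$$

where $T$ is a mean of rotated copies of $S$. Thus $T$ is totally symmetric and $\sum_kT_{ijkk}=\delta_{ij}$.

Write $Tw$ for the third-order tensor obtained by contracting $T$ with a vector $w$. Zero loss in layering $T$ and $T'$ with normal $\xi$ means that

$$T\xi=T'\xi. \tag{4-1}$$

Call a unit vector $n$ an *axis* of $T$ if $Tn=n^{\otimes3}$. We claim that if $T$ and $T'$ have axes $n$ and $n'$ and satisfy (4-1), then they have a common axis.

We may assume that $n'\ne\pm n$. Contracting (4-1) with $n$ and $n'$ gives

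$$(n\cdot n')(n\cdot\xi)\,n=(n\cdot n')(n'\cdot\xi)\,n'.$$

Since $n$ and $n'$ are independent, there are two cases.

*Case 1: $n\cdot\xi=n'\cdot\xi=0$.* The tensor (4-1) annihilates $n$ and $n'$, so it is a multiple of $\xi^{\otimes3}$. Its contraction over two indices equals $\xi$, so the multiple is one. Hence $\xi$ is a common axis.

*Case 2: $n\cdot n'=0$.* Put $S'=n^{\otimes4}+n'^{\otimes4}+(n\times n')^{\otimes4}$. The tensors $U=T-S'$ and $U'=T'-S'$ are harmonic, and $Un=U'n'=0$.

A totally symmetric tensor that annihilates two independent vectors is a multiple of a power of one vector. If it is also traceless, it vanishes. Applied to $U\xi=U'\xi$, which annihilates $n$ and $n'$, this gives $U\xi=U'\xi=0$.

The vector $\xi$ is independent of at least one of $n,n'$, say of $n$. The same observation now gives $U=0$. Hence $T=S'$, and $n'$ is a common axis. The claim is proved.

A common axis of $T$ and $T'$ is an axis of each of their convex combinations. Every rotated copy of $S$ has an axis, so by induction the final tensor $T$ has one too. But $C_V$ corresponds to $T=S-H$, whose contraction with $n^{\otimes4}$ equals $3/5$ for every unit vector $n$. For an axis it would equal $1$. This contradiction completes the proof. ∎

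## 5. Estimates for the softest polycrystal

This section proves Theorem 2. We first reduce the problem to minimization of the trace.

**Lemma 5.** *For every positive definite $X$, a minimizer of the trace over $G(X)$ is isotropic. The isotropic shear moduli in $G(C)$ form an interval $[\mu_{\min},\mu_V]$, and*

$$a+10\mu_{\min}=\min_{X\in G(C)}\operatorname{tr}X. \tag{5-1}$$

*Proof.* Let $X'$ be a minimizer. Laminating $X'$ with $R\star X'$ cannot lower the trace, so $P_\xi(X'-R\star X')=0$ for all $\xi$ and $R$. The ranges of the $P_\xi$ span all symmetric matrices. Hence $X'$ is isotropic, and (5-1) follows.

The interval property is known [Bogdan 2026], and here it has a short proof. Take two isotropic members of $G(C)$ with different shear moduli, and laminate them in equal proportions to obtain $X$. By (G2), an isotropic member of $G(X)$ has its shear modulus between their harmonic and arithmetic means. The compact set of shear moduli thus contains a point strictly between any two of its points, so it is an interval. Its upper end is $\mu_V$ by (G2) and Theorem 1. ∎

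Under rotations about a unit vector $\xi$, the nine-dimensional space of harmonic tensors splits into orthogonal irreducible subspaces of *weights* $j=0,\dots,4$. The subspace of weight zero is a fixed line. The others are planes, on which a rotation through $\varphi$ acts as a rotation through $j\varphi$. Decompositions of this kind are also used for two-phase bounds; see [Kern 2026].

**Lemma 6.** *Let $Z=aJ+mK$ with any $a,m>0$, and put $\rho=2m/(a+2m)$. If $U$ is harmonic, with components $U_j$ of weight $j$ about $\xi$, then*

$$\operatorname{tr}\big(U\Gamma_Z(\xi)U\big)=\frac1m\sum_{j=0}^4g_j\|U_j\|^2,$$

*where*

$$g_0=\frac{16+18\rho}{35},\quad g_1=\frac{7+6\rho}{14},\quad g_2=\frac{8+3\rho}{14},\quad g_3=\frac12,\quad g_4=0.$$

*Proof.* The quadratic form is invariant under rotations about $\xi$, and the five irreducible subspaces are inequivalent. It therefore suffices to evaluate the form on one tensor of each weight. For $\xi=e_3$,

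$$\Gamma_Z(e_3)=\frac1m\Big(q_1\otimes q_1+q_2\otimes q_2+\frac{3\rho}2\,e_3^{\otimes4}\Big).$$

Let $u_k$ be the sum of squares of the components of $U$ whose first $k$ indices equal $3$ and whose other indices belong to $\{1,2\}$. Then

$$\|U\|^2=u_4+4u_3+6u_2+4u_1+u_0,$$

$$m\operatorname{tr}(U\Gamma_ZU)=2(u_3+2u_2+u_1)+\tfrac32\rho\,(u_4+2u_3+u_2).$$

Identify $U$ with its quartic form in the coordinates $(x,y,z)$, and take the following representatives.

| $j$ | quartic form | $(u_4,u_3,u_2,u_1,u_0)$ |
|---|---|---|
| 0 | $z^4-3z^2(x^2+y^2)+\frac38(x^2+y^2)^2$ | $(1,0,\frac12,0,\frac38)$ |
| 1 | $4z^3x-3zx(x^2+y^2)$ | $(0,1,0,\frac34,0)$ |
| 2 | $(x^2-y^2)(6z^2-x^2-y^2)$ | $(0,0,2,0,2)$ |
| 3 | $2z(x^3-3xy^2)$ | $(0,0,0,1,0)$ |
| 4 | $x^4-6x^2y^2+y^4$ | $(0,0,0,0,8)$ |

Substitution gives the stated values of $g_j$. ∎

For $m=\min(b,c)$, the number $g$ in (2-3) is the largest of the $g_j$. Since $\rho<1$, we have $g<1$.

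**The lower bound.** We use the polarization argument of Hashin and Shtrikman [1962], with Lemma 6 in place of their statistical assumption. Write

$$C=Z+|\gamma|\Pi,\qquad Z=aJ+mK,$$

where $\Pi=L$ if $b>c$ and $\Pi=M$ if $c>b$. The projection $\Pi$ has rank $r$, and $\Pi-\frac r5K=\pm H$.

For a periodic orientation field, put $\Pi(x)=R(x)\star\Pi$ and $H(x)=R(x)\star H$. For every deviator $\varepsilon$ and every real $t$, we have pointwise

$$|\gamma|\,\|\Pi(\varepsilon+\tilde\varepsilon)\|^2\ge2t\,\Pi\varepsilon\cdot(\varepsilon+\tilde\varepsilon)-\frac{t^2}{|\gamma|}\|\Pi\varepsilon\|^2.$$

Insert this inequality in (2-1). The field $\tilde\varepsilon$ has zero mean, and its Fourier coefficient at a frequency $\omega\ne0$ lies in the complexified range of $P_{\omega/|\omega|}$. Minimize over each coefficient, and then sum over an orthonormal basis of deviators $\varepsilon$. The result is

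$$\operatorname{tr}C^{\rm eff}-a\ge5m+2rt-\frac{rt^2}{|\gamma|}-t^2\sum_{\omega\ne0}\operatorname{tr}\big(\hat H(\omega)^*\,\Gamma_Z(\omega/|\omega|)\,\hat H(\omega)\big).$$

The real and imaginary parts of each Fourier coefficient $\hat H(\omega)$ are harmonic. By Lemma 6, Parseval's identity and (2-2), the last sum is at most $6g/(5m)$. Maximizing over $t$ gives

$$\frac{\operatorname{tr}C^{\rm eff}-a}{5}\ge m+\frac{r^2}{5r/|\gamma|+6g/m}. \tag{5-2}$$

This inequality passes to the closure $G(C)$, and (5-1) gives the lower bound in (2-4). If $g$ is replaced by $1$, the right side of (5-2) equals $5bc/(2b+3c)=2\mu_R$, both for $r=2$ and for $r=3$. Since $g<1$, the bound is strictly larger than $2\mu_R$.

**The upper estimate.** Let $Q_i$ be the rotation through $\pi/4$ about $e_i$. For a positive definite $X$, define $\Theta(X)$ by three laminations:

1. Layer $Q_2\star X$ and $Q_3\star X$ in proportions $\frac23,\frac13$, with normal $e_1$.
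2. Layer $Q_1\star X$ and $Q_3\star X$ in proportions $\frac23,\frac13$, with normal $e_2$.
3. Layer the two results in equal proportions, with normal $e_3$.

Each $Q_i\star X$ occupies one third of the volume.

By (3-2), $Q_i\star C=C+\gamma W_i$. This tensor has the eigenvalue $c$ on $q_i$ and the eigenvalue $b$ on the other two $q_j$. Its restriction to diagonal matrices has trace $a+b+c$.

Formula (2-6) with normal $e_i$ preserves this block structure. It takes the arithmetic mean of the eigenvalues on $q_i$ and the harmonic means on the other two $q_j$. In the three steps above, every such arithmetic mean is taken between equal numbers. Hence $\Theta(C)$ has on each $q_i$ the eigenvalue

$$\Big(\frac2{3b}+\frac1{3c}\Big)^{-1}=\frac{3bc}{b+2c}.$$

Its trace on diagonal matrices is at most $a+b+c$. Therefore

$$\operatorname{tr}\Theta(C)\le a+b+c+\frac{9bc}{b+2c}=a+5v-\frac{2\gamma^2}{b+2c}.$$

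Together with (5-1), this completes the proof of (2-4).

**Sharpness to second order.** Fix $a$ and $v$, and let $\bar g$ be the value of $g_2$ at $\rho=2v/(a+2v)$:

$$\bar g=\frac{4a+11v}{7(a+2v)}.$$

Suppose that $X=C_V+sH+O(\gamma^2)$, with $s=O(\gamma)$. Then $Q_i\star X=C_V+s(H+W_i)+O(\gamma^2)$. All losses in the construction of $\Theta(X)$ are $O(\gamma^2)$, so (3-1) gives

$$\Theta(X)=C_V+\tfrac16sH+O(\gamma^2). \tag{5-3}$$

Each $W_i=Q_i\star H-H$ is harmonic. A quarter turn about $e_i$ exchanges $W_j$ and $W_k$, and hence changes the sign of $W_j-W_k$. This difference therefore has pure weight two about $e_i$.

Up to $O(\gamma^2)$, the jumps $D$ in the three laminations are

$$s(W_2-W_3),\qquad s(W_1-W_3),\qquad \tfrac23s(W_2-W_1).$$

Each has weight two about its own normal. By Lemma 6 with $Z=C_V$, the trace of each loss is

$$\frac{\bar g}{v}\,\theta(1-\theta)\|D\|^2+O(|\gamma|^3).$$

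Here $\theta(1-\theta)\|D\|^2$ is the variance of the two layered tensors. Consequently, at each lamination, the rotation invariant function

$$F(X)=\operatorname{tr}X-\frac{\bar g}{v}\|X-C_V\|^2$$

takes on the laminate the weighted mean of its values on the two layers, up to $O(|\gamma|^3)$. Thus $F(\Theta(X))=F(X)+O(|\gamma|^3)$. Iterating a fixed number $N$ of times and using (5-3), we obtain

$$\operatorname{tr}\Theta^N(C)=\operatorname{tr}C-\frac{6\bar g}{5v}(1-36^{-N})\gamma^2+O_N(|\gamma|^3).$$

Apply (5-1), let $\gamma\to0$, and then let $N\to\infty$. This gives

$$\liminf_{\gamma\to0}\frac{v-2\mu_{\min}}{\gamma^2}\ge\frac{6\bar g}{25v}.$$

Conversely, $v=m+r|\gamma|/5$, so the right side of (5-2) equals

$$v-\frac{6g}{25m}\gamma^2+O(|\gamma|^3).$$

If $a\ge4v$, the limiting value of $\rho$ is at most $1/3$. In that range,

$$g_2-g_1=\frac{1-3\rho}{14}\ge0,\qquad g_2-g_0=\frac{8-21\rho}{70}>0.$$

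Hence $g/m\to\bar g/v$, and the two estimates agree to second order. This proves (2-5) and completes the proof of Theorem 2. ∎

**Example.** For copper take $C_{11}=168.4$, $C_{12}=121.4$ and $C_{44}=75.4$ GPa, so that $(a,b,c)=(411.2,\,150.8,\,47.0)$ GPa. The rounded shear moduli are as follows.

| quantity | GPa |
|---|---|
| Reuss bound | 40.0 |
| smallest attainable modulus, by (2-4) | between 43.7 and 45.8 |
| Hashin–Shtrikman interval | 46.0 to 49.4 |
| largest attainable modulus, by Theorem 1 | 54.6 |

The stiffest polycrystal exceeds the Hashin–Shtrikman upper value by about ten percent, although its orientations are uniformly distributed in the limit.

## 6. Consequences for design under multiple loads

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain, clamped on a part of its boundary of positive area. Consider finitely many loads, not all zero, which are continuous linear forms on the admissible $H^1$ displacements.

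A *design* consists of a measurable orientation field and measurable moduli $a,b,c$ lying between two positive constants, which may depend on the design. We minimize the sum $Y$ of the compliances under the cost condition of Czubacki and Lewiński [2015]:

$$\int_\Omega(\alpha_1a+\alpha_2b+\alpha_3c)\,dx=\Lambda,\qquad \alpha_i>0. \tag{6-1}$$

The trace cost corresponds to $(\alpha_1,\alpha_2,\alpha_3)=(1,3,2)$.

**Corollary 7.** (i) *Let $2\alpha_2=3\alpha_3$, as for the trace cost. For every $\tau\in(0,1)$, the infimum of $Y$ is unchanged by the additional constraint*

$$\min(b,c)\le\tau\max(b,c)\quad\text{a.e. in }\Omega.$$

(ii) *If $2\alpha_2>3\alpha_3$, no design with $b\le c$ on a set of positive measure is optimal. If $2\alpha_2<3\alpha_3$, no design with $c\le b$ on a set of positive measure is optimal.*

*Proof.* Fix a design and $\tau\in(0,1)$. Consider the substitutions

$$(b',c')=\big(\tau b,\ c+\tfrac32(1-\tau)b\big)\quad\text{where }b\le c,$$

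$$(b',c')=\big(b+\tfrac23(1-\tau)c,\ \tau c\big)\quad\text{where }c\le b.$$

Each preserves $3b+2c$ and gives $c-b=t(c'-b')$ for some $t\in[0,1]$. By Theorem 1(ii), $C(a,b,c)\in G(C(a,b',c'))$. The unit cost decreases, respectively, by

$$(1-\tau)\,b\,\big(\alpha_2-\tfrac32\alpha_3\big)\qquad\text{and}\qquad(1-\tau)\,c\,\big(\alpha_3-\tfrac23\alpha_2\big).$$

In case (i), make an applicable substitution at every point. In case (ii), make the cost-reducing substitution on the given set, and put $(b',c')=(b,c)$ elsewhere. The new total cost $\Lambda'$ equals $\Lambda$ in case (i) and is smaller in case (ii).

Approximate the joint field $(a,b,c,b',c',R)$ almost everywhere by fields that are constant on the cubes of finer and finer grids and take values in its range. By uniform ellipticity and dominated convergence, the compliances and both costs converge.

On each cube, approximate the original tensor by the effective tensor of a periodic polycrystal of $C(a,b',c')$, and let the period tend to zero. Periodic homogenization gives convergence of the compliances. A diagonal sequence thus consists of designs with the substituted moduli, whose compliances tend to the original value $Y$ and whose costs tend to $\Lambda'$.

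Finally, multiply the moduli of each design by a constant so that (6-1) holds. This preserves the ratio $b/c$, and the compliances now tend to $Y\Lambda'/\Lambda$. Both assertions follow. ∎

## 7. Final remarks

For every cubic crystal with positive moduli, the Voigt value is the exact upper limit of the isotropic shear modulus. Any smaller upper bound must therefore restrict the microstructure. In design with the trace cost, additional loads do not lower the infimum for nonsingular crystals relative to nearly singular ones, because a fine orientation field transfers stiffness from one shear modulus to the other at no cost in the limit.

Three questions remain open here:

- The exact value of $\mu_{\min}$ at finite anisotropy is only bracketed by (2-4), and its second-order term is determined only for $a\ge4v$.
- We do not know whether a single measurable periodic orientation field can give exactly $C_V$ when $b\ne c$.
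- The constants in Lemma 4 deteriorate as $b$ or $c$ tends to zero, so the exactly singular crystals of the single-load problem are not covered.
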